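# Stateless Client-level Momentum Is Nearly Round-Optimal without Smoothness, Even Against Unrestricted Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Client-level momentum lets federated clients take local steps without storing anything between rounds. We ask how many rounds this design wastes on nonconvex Lipschitz losses, such as those of ReLU networks. For finding a $(\delta,\epsilon)$-Goldstein stationary point with initial gap $F\le\delta\sigma_g^2/\epsilon$ and client heterogeneity $\sigma_g$, the answer is at most a polylogarithmic factor. Our main theorem shows that, in high dimension, every protocol needs $\tilde\Omega(F\sigma_g^2/(\delta\epsilon^3))$ rounds. The bound is information-theoretic. It holds when all clients participate, know their entire losses, have unlimited memory and computation, and upload messages of exponential length. We match it with a variant of FedCM that contacts one stateless client per round and sends it two vectors.

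## 1 Introduction

Federated learning (McMahan et al., 2017) spends local computation to save communication rounds. In cross-device applications a client may be seen only once, so it cannot usefully keep state. FedCM (Xu et al., 2021) was designed for this setting: the server sends a momentum vector with the model, and clients mix it into their local steps. Two questions about this design motivate the present paper.

**Nonsmooth Losses.** FedCM is analyzed for losses with Lipschitz gradients, but it is tested on ReLU networks. The difference matters. Without smoothness, FedCM can stall where the gradient is as large as the heterogeneity, however small its learning rates are (Proposition 1).

**The Cost of Simple Clients.** Xu et al. argue that client state should be avoided, and that some extra communication is then needed. To know what is lost, one must compare with protocols that use state, longer messages and much more local work. Oracle lower bounds do not make this comparison, because they hide from each client a loss that it actually owns. Local work can help a great deal: for nonsmooth convex losses it reduces the number of rounds from order $\epsilon^{-2}$ to order $\epsilon^{-1}$ (Scaman et al., 2018).

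We show that no such reduction exists for nonconvex losses.

**Contributions.**

1. We prove that $\Omega\big(F\sigma_g^2/(\delta\epsilon^3\log^4(\sigma_g/\epsilon))\big)$ rounds are necessary for all randomized protocols with unrestricted clients (Theorem 2). This is the main result.
2. We give a stateless method, Relay FedCM, that needs $\mathcal O\big(F(\sigma_g^2+G^2/K)/(\delta\epsilon^3)\big)$ rounds with $K$ stochastic gradients per round (Theorem 1).
3. Consequently, once $K\ge G^2/\sigma_g^2$, client state, full participation, longer messages and unlimited computation together save at most a polylogarithmic factor.

## 2 Related works

Cheng et al. (2024) analyze FedCM for smooth losses without bounded heterogeneity under full participation. Zaccone et al. (2025) show its limits under cyclic participation. Round lower bounds for convex problems appear in Arjevani and Shamir (2015), Woodworth et al. (2021) and Patel et al. (2024). Their multi-round bounds restrict clients to oracle calls or to prescribed algebraic operations. We restrict only the number of bits, in the tradition of Tsitsiklis and Luo (1987).

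For nonconvex Lipschitz functions, Zhang et al. (2020) gave dimension-free guarantees for Goldstein stationarity. Cutkosky et al. (2023) obtained the oracle complexity $\mathcal O(FG^2/(\delta\epsilon^3))$ and proved it optimal for noisy gradients when $F\lesssim\delta G^2/\epsilon$. Kornowski (2026) proved a matching bound for exact gradients. Decentralized algorithms are given by Sahinoglu and Shahrampour (2024), Chen et al. (2026) and Wan et al. (2026). We know of no earlier $\epsilon^{-3}$ round lower bound for this problem that holds when clients know their losses. Appendix A credits the techniques we borrow.

## 3 Preliminaries

### 3.1 Notations and Problem Formulation

Write $[n]=\{0,\dots,n-1\}$, and let $\|\cdot\|$ be the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $\mathcal O$ hides only such constants.

There are $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. We put $f=\frac1N\sum_i f_i$, start at $x_0=0$, and assume $f(0)-\inf f\le F$. The losses are Lipschitz and continuously differentiable, with no bound on how fast their gradients vary. Nondifferentiable Lipschitz losses reduce to this case by an arbitrarily small random perturbation (Cutkosky et al., 2023, Section 2). Stochastic gradients are unbiased and use fresh randomness.

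Stationarity is measured by
$$\|\nabla f(x)\|_\delta=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f(x'):\|x'-x\|\le\delta\}\big).$$
The goal is to output $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|_\delta\le\epsilon$.

A **$B$-bit protocol** proceeds in rounds. In each round the server sends arbitrary information to all clients, and each client replies with $B$ bits. The reply of client $i$ may be any function of the whole loss $f_i$, its history and shared randomness. After the last round the server outputs $\hat x$.

### 3.2 FedCM Algorithm

In FedCM, each sampled client starts at $x_t$ and takes $K$ steps of size $\eta_l$ along $\alpha g+(1-\alpha)\Delta_t$, where $g$ is its current gradient. The server sets $\Delta_{t+1}$ to the average of all these directions and puts $x_{t+1}=x_t-\eta_g\Delta_{t+1}$. Initially $\Delta_0=0$. The familiar fixed-point bias of local steps is severe without smoothness.

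**Proposition 1.** Fix $K\ge2$, $\sigma,\delta>0$ and any hyperparameters. There are two losses on $\mathbb R$ with $|f_i'-f'|\le\sigma$ and $\inf f>-\infty$ such that FedCM, with exact gradients and full participation, stays at $0$, although $\|\nabla f(0)\|_\delta=\sigma/4$.

*Proof.* Let $b=\sigma/4$, let $f'=b$ on a sufficiently long interval around $0$, and take the losses $f\pm e$. Let $e'=4b$ on $[0,\infty)$ and $e'=4b-2Kb/(K-1)\ge0$ on $(-\infty,-5\alpha\eta_lb]$, with linear interpolation between. The first client moves left, and its gradients sum to $3Kb$. The second moves right, and its gradients sum to $-3Kb$. So $\Delta_1=0$ and $x_1=0$. ∎

## 4 Algorithm

### 4.1 Relay FedCM algorithm

We refresh the momentum at every local step and stop the client at a random time. At the stopping point, the departing client subtracts its gradient once for each unused step. The next client adds its own gradient at the same point. Let $\Pi$ be the projection onto the unit ball, and let $H=\lceil K/2\rceil$.

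**Algorithm 1 (Relay FedCM).** Set $\Delta_0=0$ and $\lambda_0=0$. For $t=0,\dots,T-1$:

1. The server draws, uniformly and independently, a client $i$, an index $\kappa\in[H]$ and numbers $s_0,\dots,s_\kappa\in[0,1]$. It sends these with $x_t,\Delta_t,\lambda_t$. Put $r=H-1-\kappa$.
2. The client computes the mean $a_t$ of $H$ stochastic gradients at $x_t$. It sets $y_0=x_t$ and $v_0=\Pi(\Delta_t+\alpha\lambda_ta_t)$.
3. Write $w_k=y_k-\eta s_kv_k$. For $k<\kappa$, the client computes a stochastic gradient $g_k$ at $w_k$ and sets
$$y_{k+1}=y_k-\eta v_k,\qquad v_{k+1}=\Pi(v_k+\alpha g_k).$$
4. It computes the sum $b_t$ of $r$ stochastic gradients at $w_\kappa$. It returns $x_{t+1}=w_\kappa$ and $\Delta_{t+1}=v_\kappa-\alpha b_t$.
5. The server sets $\lambda_{t+1}=r+1-s_\kappa$.

A round uses $2H-1\le K$ gradients.

Put $m_k=g_k$ for $k<\kappa$ and $m_\kappa=\lambda_{t+1}a_{t+1}-b_t$, where $a_T$ is drawn only for the analysis. Every momentum update, including the one between rounds, then has the form $v\leftarrow\Pi(v+\alpha m_k)$. Define weights $\omega_k=1$ for $k<\kappa$ and $\omega_\kappa=1-s_\kappa$.

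The next lemma shows that the exchange removes the client's bias exactly.

**Lemma 1.** In every round, $\ \eta\,\mathbb E\sum_{k\le\kappa}\langle m_k,v_k\rangle=\mathbb E[f(x_t)-f(x_{t+1})]$.

*Proof.* Generate all $H$ local steps first, and draw $\kappa$ independently afterwards. Since $\mathbb P(\kappa>k)=(H-1-k)/H$, any quantities $X_k$ determined by this full path satisfy
$$\mathbb E_\kappa[rX_\kappa]=\mathbb E_\kappa\sum_{k<\kappa}X_k.\tag{1}$$
Given the path and $\kappa$, the mean of $m_\kappa$ is $(r+1-s_\kappa)\nabla f(w_\kappa)-r\nabla f_i(w_\kappa)$. Apply (1) to $\langle\nabla f_i(w_k),v_k\rangle$ and to $\langle\nabla f(w_k),v_k\rangle$. The terms with $f_i$ cancel, leaving
$$\mathbb E\sum_{k\le\kappa}\langle m_k,v_k\rangle=\mathbb E\sum_{k\le\kappa}\omega_k\langle\nabla f(w_k),v_k\rangle .$$
For uniform $s$ and $\psi(s)=f(y_k-\eta sv_k)$, we have $\mathbb E\psi'(s)=\psi(1)-\psi(0)$ and $\mathbb E[(1-s)\psi'(s)]=\mathbb E\psi(s)-\psi(0)$. Use the first identity for $k<\kappa$ and the second for $k=\kappa$, and telescope. ∎

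### 4.2 Discussions

As in FedCM, clients keep no state and download a model and a momentum vector. Unlike FedCM, the method uses one client per round, and that client uploads both vectors. Using so few clients looks wasteful, but Theorem 2 shows that the others cannot help much in the worst case.

## 5 Convergence analysis

**Assumption 1 (Bounded gradient).** Every stochastic gradient $g$ of every client satisfies $\mathbb E\|g\|^2\le G^2$.

**Assumption 2 (Bounded heterogeneity).** The numbers $\sigma_i=\sup_x\|\nabla f_i(x)-\nabla f(x)\|$ satisfy $\frac1N\sum_i\sigma_i^2\le\sigma_g^2$.

We may assume $\sigma_g\le2G$. Assumption 2 takes the supremum before averaging, so it is stronger than its counterpart in Xu et al. (2021). The lower bound therefore holds under either version.

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $V^2=\sigma_g^2+G^2/H$. Run Algorithm 1 for $T=EM$ rounds with
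$$E=\Big\lceil\frac{4F}{\delta\epsilon}\Big\rceil,\qquad M=\Big\lceil\frac{576V^2}{\epsilon^2}\Big\rceil,\qquad \eta=\frac{\delta}{MH},\qquad\alpha=\frac1{HV\sqrt M}.$$
Output $\hat x=x_{jM}$ with $j$ uniform in $[E]$. Then $\mathbb E\|\nabla f(\hat x)\|_\delta\le\epsilon$. With exact gradients, the same guarantee holds with uploads of $\mathcal O(d\log(2dMH))$ bits.

**Theorem 2 (Main theorem).** Let $N\ge2$ and $B\ge1$, and suppose that
$$\sigma_g\ge C\epsilon,\qquad C\delta\epsilon\le F\le\frac{\delta\sigma_g^2}{\epsilon},\qquad d\ge\Big(\frac{\sigma_g}{\epsilon}\Big)^{C}\log(2NB).$$
Consider any $B$-bit protocol with
$$T\le\frac{c\,F\sigma_g^2}{\delta\epsilon^3\log^4(\sigma_g/\epsilon)}$$
rounds. There are infinitely differentiable, $(\sigma_g/2)$-Lipschitz losses with $f(0)-\inf f\le F$ on which $\|\nabla f(\hat x)\|_\delta\ge2\epsilon$ with probability at least $3/4$.

Both proofs are in Appendix B.

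The losses in Theorem 2, with exact gradients, satisfy both assumptions. For $K\ge G^2/\sigma_g^2$, Theorem 1 uses $\mathcal O(F\sigma_g^2/(\delta\epsilon^3))$ rounds. So in this range the optimal number of rounds is
$$\tilde\Theta\Big(\frac{F\sigma_g^2}{\delta\epsilon^3}\Big).$$
For fixed $F,\delta,\sigma_g$, the conditions on $\sigma_g$ and $F$ hold for all small $\epsilon$. The dimension grows only logarithmically in $B$, so uploading Hessians or any fixed polynomial number of bits does not help. There is also no linear speedup in the number of participating clients.

**Idea of the lower bound.** Two groups of clients own alternate levels of a tree, and each internal node carries a pointer to one child. Following the pointers from the root takes one round per level. We build losses whose average is stationary only at points that reveal the end of this path.

The path is cut into $n\approx F/(\delta\epsilon)$ stages of $m\approx\sigma_g^2/\epsilon^2$ levels. Throughout a $\delta$-ball, the loss must decrease along the coordinates of the true nodes in the current stage. However, neither group knows which nodes are true. Moreover, the ball contains points where wrong nodes have far larger coordinates than true ones.

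We handle this with a scan of the coordinates from large magnitudes to small ones. It rewards correcting the first errors that it meets. The scan is $\mathcal O(\log^2m)$-Lipschitz, and the *sum* of the two groups' charges is exactly monotone in every true coordinate. Exact monotonicity lets each stage consume only $\mathcal O(\delta\epsilon)$ of the gap $F$.

## 6 Conclusion

For nonconvex Lipschitz losses, a stateless client-momentum method is nearly round-optimal among all protocols, whatever their clients can store or compute. Our results are worst-case and theoretical. They leave open the factor $\log^4(\sigma_g/\epsilon)$, the range $F>\delta\sigma_g^2/\epsilon$, and low dimensions. We do not prove that the term $G^2/K$ in Theorem 1 is necessary.

## A Additional related works

**Online-to-nonconvex conversion.** Step 3 of Algorithm 1 and its regret analysis come from Cutkosky et al. (2023). For $K=1$, Theorem 1 recovers their rate. Evaluating gradients at a random point of a step is due to Zhang et al. (2020). Zhang and Cutkosky (2024) make that point the next iterate.

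**MimeLite.** Karimireddy et al. (2020) update momentum with gradients at a synchronized model. Our exchange is similar, but it occurs at a random point of the local path, which makes Lemma 1 exact.

**Lower bound tools.** Lemma 5 is a standard pointer-chasing argument (Nisan and Wigderson, 1993; Miltersen et al., 1998). Babichenko et al. (2019) study the communication needed to find local optima of a sum on graphs. The depth offsets in our advance term follow Nemirovski (1994). Averaging a set function over a random threshold is the extension of Lovász (1983).

## B Proofs

### B.1 Preliminary lemmas

**Lemma 2** (Zinkevich, 2003). If $\|v_0\|\le1$ and $v_{k+1}=\Pi(v_k+\alpha m_k)$, then
$$\Big\|\sum_km_k\Big\|\le\sum_k\langle m_k,v_k\rangle+\frac2\alpha+\frac\alpha2\sum_k\|m_k\|^2 .$$

*Proof.* For $\|u\|\le1$ we have $\|v_{k+1}-u\|^2\le\|v_k-u\|^2-2\alpha\langle m_k,u-v_k\rangle+\alpha^2\|m_k\|^2$. Sum over $k$ and maximize over $u$. ∎

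**Lemma 3.** If $d\ge C\mu^{-2}\log(2n_0)$, there are $n_0$ unit vectors $q_w\in\mathbb R^d$ whose pairwise inner products are at most $\mu$ in absolute value. Every subfamily $U$ of size at most $1/\mu$ satisfies
$$\Big\|\sum_{w\in U}\beta_wq_w\Big\|^2\le2\sum_{w\in U}\beta_w^2,\qquad\sum_{w\in U}\langle q_w,x\rangle^2\le2\|x\|^2 .$$

*Proof.* Take normalized random sign vectors, and use Hoeffding's inequality with a union bound. The Gram matrix of $U$ has norm at most $1+\mu|U|\le2$. ∎

**Lemma 4.** Let $\psi$ be a function on the subsets of a finite set, with total variation at most $A$ along every increasing sequence of subsets. Let $\theta$ be uniform on $[\tau,2\tau]$. Then $\xi\mapsto\mathbb E\,\psi(\{i:\xi_i>\theta\})$ is $(A/\tau)$-Lipschitz for $\|\cdot\|_\infty$.

*Proof.* The map is continuous and piecewise linear. Where the coordinates are distinct, insert the indices in decreasing order of $\xi_i$. The $i$-th partial derivative is either $0$ or $1/\tau$ times the increment of $\psi$ at $i$. So the gradient has $\ell_1$ norm at most $A/\tau$. ∎

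Consider the complete $W$-ary tree of depth $\ell$. Each internal node $v$ has a pointer $\pi(v)$ to one of its children. Side $j\in\{0,1\}$ owns the nodes whose depth has parity $j$, and knows only their pointers. The **true path** starts at the root $p_0$ and continues by $p_{t+1}=\pi(p_t)$.

**Lemma 5.** Let the pointers be independent and uniform. Suppose the sides exchange simultaneous messages, with $B'$ bits in total per round, for $\ell-1$ rounds. A list of at most $D$ leaves computed from the transcript and shared randomness contains $p_\ell$ with probability at most
$$\ell\sqrt{\ell(B'+\log W)/W}+D/W .$$

*Proof.* Fix the shared randomness. Let $\Sigma_t$ consist of the first $t$ rounds and $p_0,\dots,p_t$. Each constraint defining a value of $\Sigma_t$ involves only one side. Hence the two inputs are independent given $\Sigma_t$. Let $\zeta_t$ be the expected total variation distance between the law of $\pi(p_t)$ given $\Sigma_t$ and the uniform law. Then $\zeta_0=0$.

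Let $t\le\ell-2$. Let $\Sigma'$ add to $\Sigma_t$ the next message of the side that does not own $p_t$. For a child $c$ of $p_t$, let $\vartheta_c$ be the distance from uniform of the law of $\pi(c)$ given $\Sigma'$.

The prior is a product measure, so the relative entropies of these $W$ laws sum to at most $\log(1/\mathbb P(\Sigma'))$. The mean of this quantity is at most $\ell(B'+\log W)$. Pinsker's and Jensen's inequalities give
$$\mathbb E\frac1W\sum_c\vartheta_c\le\sqrt{\ell(B'+\log W)/W}.$$

The law of $p_{t+1}$ is the same given $\Sigma'$ as given $\Sigma_t$. Passing from $\Sigma'$ to $\Sigma_{t+1}$ reveals only information about the owner of $p_t$, so it does not change the law of any $\pi(c)$. Therefore
$$\zeta_{t+1}=\mathbb E\vartheta_{p_{t+1}}\le\zeta_t+\sqrt{\ell(B'+\log W)/W}.$$
Finally, the list contains $p_\ell$ with probability at most $\zeta_{\ell-1}+D/W$. ∎

### B.2 Proof of Theorem 1

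In round $t$ we have $\sum_km_k=\sum_k\omega_k\nabla f(w_k)+\xi_t+\xi_t'$, where
$$\xi_t=\sum_{k<\kappa}\big(g_k-\nabla f(w_k)\big)-\big(b_t-r\nabla f(w_\kappa)\big),\qquad\xi'_t=\lambda_{t+1}\big(a_{t+1}-\nabla f(x_{t+1})\big).$$
By (1), $\xi_t$ has mean zero given everything through step 2 of round $t$. The next client is uniform, so $\xi_t'$ has mean zero given everything through round $t$. Thus $\xi_0,\xi_0',\xi_1,\dots$ are martingale differences.

The vector $\xi_t$ consists of $H-1$ heterogeneity terms of norm at most $\sigma_i$ and $H-1$ uncorrelated noise terms. Hence $\mathbb E\|\xi_t\|^2\le2H^2V^2$. Also $\mathbb E\|\xi'_t\|^2\le H^2V^2$. Since $m_\kappa=\xi_t'+\omega_\kappa\nabla f(w_\kappa)-(b_t-r\nabla f(w_\kappa))$,
$$\mathbb E\sum_{k\le\kappa}\|m_k\|^2\le2(H-1)G^2+H^2V^2+2G^2+2H^2\sigma_g^2=3H^2V^2 .$$

Apply Lemma 2 to rounds $jM,\dots,(j+1)M-1$, and use Lemma 1. With sums taken over these rounds,
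$$\mathbb E\Big\|\sum\omega_k\nabla f(w_k)\Big\|\le\frac{\mathbb E[f(x_{jM})-f(x_{(j+1)M})]}{\eta}+\Big(2+\frac32+\sqrt3\Big)HV\sqrt M.\tag{2}$$
All the points $w_k$ lie within $\eta MH=\delta$ of $x_{jM}$. The total weight $\sum\omega_k$ has mean $MH/2$ and is independent of $x_{jM}$. So the left side is at least $\frac{MH}2\mathbb E\|\nabla f(x_{jM})\|_\delta$. Bound the constant in (2) by $6$ and average over $j$:
$$\mathbb E\|\nabla f(\hat x)\|_\delta\le\frac{2F}{E\delta}+\frac{12V}{\sqrt M}\le\epsilon .$$

For finite precision, round every $v_k$ and $\Delta_{t+1}$ toward zero on a grid, with Euclidean error at most $1/(6MH)$. Lemma 1 is unaffected. Each one-step inequality in Lemma 2 gains at most $8/(6MH)$. This adds $2/3$ to the constant in (2), which stays below $6$.

The client uploads the grid vectors $\sum_{k<\kappa}v_k$, $v_\kappa$ and $\Delta_{t+1}$. With exact gradients their norms are $\mathcal O(H)$. The server knows $s_\kappa$ and reconstructs $x_{t+1}$. ∎

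### B.3 Proof of the main theorem

Symbols introduced here are local to this subsection. Let $m$ be an integer larger than a suitable absolute constant, and let $1\le n\le m^2$. Use the tree of Lemma 5 with $\ell=nm$. Put
$$\nu=m^{-1/2},\quad R=m^3,\quad D=m^{13},\quad\mu=m^{-20},\quad\tau_k=32^{2-k},\quad\rho_k=100\tau_k .$$
Let $J$ be the least integer with $\gamma:=2\tau_J\le m^{-2}$, and let $\Lambda=100(\log(1+6D)+2)$. Then $J$ and $\Lambda$ are $\mathcal O(\log m)$, and $\tau_{J+2}\ge m^{-3}$.

Write $|v|$ for the depth of $v$, and $v|_i$ for its ancestor at depth $i$. Write $v\preceq w$ if $v$ is an ancestor of $w$ or equals it, and $v\prec w$ if also $v\ne w$. A *chain* is a set of pairwise comparable nodes. The *width* of a set is the largest number of pairwise incomparable nodes in it. Nodes on the true path are **true**, and all others are **wrong**.

Side $j$ **refutes** $w$ if it owns some $v\prec w$ with $\pi(v)\not\preceq w$. Let $I_j$ be the set of such $w$. For $w\in I_j$, put $r_j(w)=\pi(v)$ for the shallowest such $v$. For $w\notin I_j$, put $r_j(w)=w$.

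No true node is refuted. If $w$ is wrong and $v$ is its last true ancestor, then the owner $j$ of $v$ refutes $w$, and $r_j(w)=\pi(v)$ is true.

We first define two functions of a vector $y$ that has one coordinate per node. Both depend on a *stage* $s\in[n]$.

#### The repair term

Let $\operatorname{cl}$ denote clipping to $[-1,1]$. Define
$$E_k(v)=\begin{cases}\nu\operatorname{cl}\big(y_{v|_{(s+1)m}}/\rho_k\big),&|v|\ge(s+1)m,\\-\nu,&\text{otherwise.}\end{cases}$$
For $k=0,\dots,J$, draw independent uniform thresholds $\theta_k\in[\tau_k,2\tau_k]$ and $\phi_k\in[\tau_{k+2},2\tau_{k+2}]$. They define the *marked sets*
$$\mathcal A_k=\{w:y_w>\theta_k\},\qquad\mathcal B_k^\pm=\{w:\pm y_w>\phi_k\}.$$

The **scan** starts with its *anchor* $a$ at the root. At each level $k=0,\dots,J$ it performs two steps.

1. *Move.* Let $\mathcal A=\{w\in\mathcal A_k:w\succ a\}$. Charge side $j$ the amount
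$$3\Lambda\tau_k\min\{2,\operatorname{width}(\mathcal A\cap I_j)\}.$$
If $\mathcal A$ is not a chain, end the scan. Otherwise replace $a$ by the deepest element of $\mathcal A$, if there is one.

2. *Push.* Let $\mathcal D_j=\{w\succ a:w\in\mathcal B_k^-\cup(\mathcal B_k^+\cap I_j)\}$, and put
$$Z_j=\sum_{w\in\mathcal D_j}\Big(3-\operatorname{cl}(y_{r_j(w)}/\rho_k)-E_k(r_j(w))\Big).$$
Charge side $j$ the amount
$$\rho_k\big[\log(1+\min\{Z_j,6D\})+\nu-E_k(a)\big].$$

Let $\Phi_{j,s}(y)$ be the expected total charge to side $j$. The anchors do not depend on any pointers, so $\Phi_{j,s}$ depends only on the pointers of side $j$.

Each summand of $Z_j$ lies in $[1,5]$, and a push charge lies in $[0,\Lambda\tau_k]$. With the marked sets frozen, every charge is nonincreasing in every coordinate of $y$. Each single charge is also nonincreasing as its anchor moves down any path.

**Lemma 6.** The repair term has the following properties.

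(a) $\Phi_{j,s}\ge0$, $\ \Phi_{j,s}(0)=\mathcal O(\nu)$, and $|\Phi_{j,s}-\Phi_{j,s'}|=\mathcal O(\nu)$ everywhere.

(b) $\Phi_{j,s}$ is $\mathcal O(\log^2m)$-Lipschitz for $\|\cdot\|_\infty$.

(c) Fix $y$ in the charge formulas. The total charge to both sides does not increase when a true node is added to $\mathcal A_k$ or $\mathcal B_k^+$, or removed from $\mathcal B_k^-$. Consequently $\Phi_{0,s}+\Phi_{1,s}$ is nonincreasing in every true coordinate.

*Proof.* (a) At $y=0$ nothing is marked, so the total charge is at most $2\nu\sum_k\rho_k$. Changing $s$ leaves the anchors unchanged and moves each $E_k$ by at most $2\nu$. It therefore changes $Z_j$ by a factor of at most $1+2\nu$, and a push charge by at most $4\nu\rho_k$.

For (b) and (c), fix $y$ and arbitrary marked sets. Let $V_k^j(a)$ be the remaining charge to side $j$ when move $k$ begins with anchor $a$. Let $U_k^j(a)$ be the remaining charge when push $k$ begins with anchor $a$. Put $V_{J+1}^j=0$, and omit the superscript for the sum over both sides. Then
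$$0\le U_k\le2\Lambda\tau_k+14\Lambda\sum_{i>k}\tau_i\le3\Lambda\tau_k.\tag{3}$$

(b) Let $\operatorname{var}$ denote the largest total variation as the anchor moves down a path. The push charge is monotone along the path, so
$$\operatorname{var}U_k^j\le\Lambda\tau_k+\operatorname{var}V_{k+1}^j .$$
As the anchor descends, $\mathcal A$ shrinks through at most three phases: not a chain, a nonempty chain, and empty. In the second phase its deepest element is constant. In the third the move leaves the anchor in place. Hence
$$\operatorname{var}V_k^j\le6\Lambda\tau_k+2\cdot3\Lambda\tau_k+\operatorname{var}U_k^j .$$
Both variations are therefore $\mathcal O(\Lambda\tau_k)$.

Now let $\mathcal A_k$ grow while all other marked sets stay fixed. The move charge at level $k$ is monotone. The new anchor descends a path until $\mathcal A$ permanently ceases to be a chain. So the total charge has variation $\mathcal O(\Lambda\tau_k)$.

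If instead the pair $(\mathcal B_k^+,\mathcal B_k^-)$ grows, only one push charge changes, and it changes monotonically.

Replace $y$ by $y'$ in one marked set, or one such pair, at a time. Condition on the other thresholds and apply Lemma 4, using the vector $(y,-y)$ for a pair. Each replacement costs $\mathcal O(\Lambda)\|y-y'\|_\infty$. Finally, with all marked sets fixed, a push charge is $3$-Lipschitz because $Z_j\ge|\mathcal D_j|$. The total Lipschitz constant is $\mathcal O(\Lambda J)$.

(c) We show by backward induction that $U_k$ and $V_k$ are nonincreasing along the true path. The claim for $U_k$ follows from the claim for $V_{k+1}$.

For $V_k$, take true nodes $a\preceq a'$, with corresponding sets $\mathcal A\supseteq\mathcal A'$. The move charges at $a'$ are no larger than those at $a$. If $\mathcal A'$ is not a chain, the scan from $a'$ ends and the claim follows. Suppose that $\mathcal A'$ is a chain.

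- Suppose $\mathcal A\setminus\mathcal A'$ contains a wrong node $w$. Then $w$ is incomparable with $a'$, and so with all of $\mathcal A'$. For a side that refutes $w$, the capped width drops by at least one. This saves $3\Lambda\tau_k$, which covers all later charges by (3).
- Otherwise every node of $\mathcal A\setminus\mathcal A'$ is $\preceq a'$, so $\mathcal A$ is a chain too. If $\mathcal A'\ne\emptyset$, the two new anchors agree. If $\mathcal A'=\emptyset$, they are a true node $\preceq a'$ and $a'$ itself, and the claim for $U_k$ applies.

This completes the induction.

Now add a true node $p$ to $\mathcal A_k$. The move charges at level $k$ do not change, since $p$ is not refuted. If the outcome of the move changes, there are two possibilities. Either the scan now ends, which removes nonnegative charges, or the new anchor changes from an ancestor of $p$ to $p$, which does not increase $U_k$.

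Adding $p$ to $\mathcal B_k^+$ has no effect. Removing it from $\mathcal B_k^-$ can only decrease $Z_j$. ∎

#### The advance term

Let $\chi$ equal $0$ on $(-\infty,50]$ and $1$ on $[60,\infty)$, and be linear between. For $sm<|c|\le(s+1)m$, define
$$P_c=\max\big(\{0\}\cup\{y_w:w\succeq c,\ |w|<(s+1)m\}\big),\qquad X_c=\max\{y_c,\,P_c-3\gamma\}.$$
For $sm\le|v|<(s+1)m$, define
$$\operatorname{pen}(v)=\max\big(\{0\}\cup\{2P_{c'}-P_c/8:\ v|_{sm}\prec c\preceq v,\ c'\ne c\text{ a sibling of }c\}\big),$$
$$\operatorname{cost}(v)=X_{\pi(v)}+\operatorname{pen}(v)+10\gamma(|v|-sm)+20m\gamma\big(1-\chi(y_{v|_{sm}})\big).$$
The last term is omitted when $s=0$. Put
$$\Gamma_{j,s}=-\min\Big\{12m\gamma,\ \min_{v\text{ owned by }j}\operatorname{cost}(v)\Big\},\qquad\Psi_{j,s}=6\Phi_{j,s}+\Gamma_{j,s}.$$
The function $\Gamma_{j,s}$ depends only on the pointers of side $j$. It is $4$-Lipschitz for $\|\cdot\|_\infty$. Since $X_c\ge-3\gamma$, we have $|\Gamma_{j,s}|\le12/m$.

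Write $\mathsf Dg(y;\dot y)=\limsup_{t\downarrow0}(g(y+t\dot y)-g(y))/t$. Call $y$ **tame** if:

- $y_w\ge-33$ for all $w$;
- $y_w\le33$ for all wrong $w$;
- fewer than $D$ nodes have $|y_w|>m^{-3}$.

**Lemma 7.** Let $y$ be tame and let $e=p_{(s+1)m}$. Suppose $y_e\le47$, and suppose $s=0$ or $y_{p_{sm}}>2048$. Let $\dot y$ be supported on the true nodes with depth in $(sm,(s+1)m]$, with $\dot y_e=1/\nu$. At each other such node $w$, let $\dot y_w\in\{0,1\}$, with $\dot y_w=1$ whenever $y_w\le2048$. Then
$$\mathsf D(\Psi_{0,s}+\Psi_{1,s})(y;\dot y)\le-3/4 .$$

*Proof.* Along $\dot y$, every $X_c$ is nondecreasing, every $P_c$ grows at a rate in $[0,1]$, and the $\chi$ terms are constant. So each $\Gamma_{j,s}$ has derivative at most $1/8$. By Lemma 6(c), the derivative of $\Phi_{0,s}+\Phi_{1,s}$ is at most the expected derivative of the total charge with the marked sets frozen. This is at most $0$.

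Fix the thresholds. Let $a_k$ be the anchor after move $k$, and let $a_{-1}$ be the root. Call level $k$ *quiet* if $|a_k|<(s+1)m$ and $\mathcal D_0=\mathcal D_1=\emptyset$.

Suppose all levels before $k$ are quiet. Then
$$w\succ a_{k-1},\ \text{ and $w$ is wrong or }y_w<0\quad\Longrightarrow\quad|y_w|\le2\tau_{k+1}=\tau_k/16.\tag{4}$$
For $k=0$ this follows from tameness. By (4) and induction, move $k$ sees only true nodes. So the scan continues, $a_k$ is true, and
$$|y_w|\le2\tau_k\quad\text{for all }w\succ a_k.\tag{5}$$
Also $a_k\succeq p_{sm}$, because $\theta_0\le2048$.

**Case 1: every choice of thresholds has a level that is not quiet.** Let $k$ be the first such level.

Suppose $|a_k|\ge(s+1)m$. Then $|y_e|<\rho_k$, by (5) at level $k-1$, or by hypothesis if $k=0$. The term $-\rho_kE_k(a_k)$ therefore decreases at rate $1$.

Otherwise $\mathcal D=\mathcal D_0\cup\mathcal D_1$ is nonempty. For each $w\in\mathcal D$ there is a side $j$ with $w\in\mathcal D_j$ for which $r_j(w)$ is true and $r_j(w)\succ a_k$.

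- If $|r_j(w)|\le(s+1)m$, then by (5) its coordinate is unclipped and moves at speed at least $1$.
- If $|r_j(w)|>(s+1)m$, then $E_k(r_j(w))=\nu y_e/\rho_k$, which grows at rate $1/\rho_k$.

In both situations the summand of $w$ in $Z_j$ decreases at rate at least $1/\rho_k$. By tameness, $Z_j\le5|\mathcal D|<6D$. So the total charge decreases at rate at least $|\mathcal D|/(1+5|\mathcal D|)\ge1/6$.

Taking expectations, the derivative in the lemma is at most $-6\cdot\frac16+\frac14=-\frac34$.

**Case 2: for some choice of thresholds, all levels are quiet.** Fix that choice. Let $c$ be true, with $sm<|c|\le(s+1)m$. Let $w$ lie in the subtree of a sibling of $c$, or let $w=c$ with $y_c<0$. We claim that
$$|y_w|\le\max\{\gamma,P_c/16\}.\tag{6}$$
If $c\succ a_J$, this follows from (5). Otherwise let $k$ be the first level with $a_k\succeq c$. Then $P_c\ge y_{a_k}>\tau_k$ and $w\succ a_{k-1}$, so (4) gives the claim.

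By (6), every true $v$ has $\operatorname{pen}(v)\le2\gamma$. Its $\chi$ term vanishes. By (5),
$$\operatorname{cost}(a_J)\le3\gamma+10\gamma(m-1)<12m\gamma.$$

Next, no wrong $v$ minimizes the cost over the nodes of both sides. If $v|_{sm}$ is wrong, tameness gives $\operatorname{cost}(v)\ge20m\gamma-3\gamma>12m\gamma$. Otherwise let $v^*$ be the last true ancestor of $v$. Let $c=\pi(v^*)$, and let $c'$ be the child of $v^*$ with $c'\preceq v$. By (6),
$$\operatorname{pen}(v)\ge2P_c-P_{c'}/8\ge P_c-\gamma\ge X_c-\gamma .$$
Therefore
$$\operatorname{cost}(v)\ge X_c-4\gamma+10\gamma(|v^*|+1-sm)>\operatorname{cost}(v^*).$$

Let side $j$ attain the overall minimum. All its minimizers are true. Let $v$ be one of them and put $c=\pi(v)$. We show that $X_c$ grows at rate at least $1$.

Since $X_c<12m\gamma$, this is immediate if $X_c=y_c$. Otherwise $y_c<P_c-3\gamma$. Then $P_c>\gamma$, because $P_c\le\gamma$ would give $y_c<-2\gamma$, contradicting (6). Applying (6) to the true descendants of $c$ shows that no wrong node attains $P_c$. So a true node attains it. Its coordinate equals $X_c+3\gamma\le2048$, so it moves at speed $1$.

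Thus $\Gamma_{j,s}$ has derivative at most $-1+\frac18$. Adding the other side and the repair terms gives at most $-\frac34$. ∎

#### The confinement term

Use Lemma 3 to assign a unit vector $q_w\in\mathbb R^d$ to each node. This is possible when $d\ge m^{44}\log W$. From now on, $y_w=y_w(x)=\langle q_w,x\rangle$. Since $Dm^{-6}>8R^2$, Lemma 3 gives
$$\|x\|\le2R\quad\Longrightarrow\quad\text{fewer than $D$ nodes have }|y_w|>m^{-3}.\tag{7}$$
Define the convex sets
$$\mathcal C_j=\{x:\ \|x\|\le R,\ \ y_w\ge-1\text{ for all }w,\ \ y_w\le1\text{ for all }w\in I_j\}.$$
Put $\mathcal C=\mathcal C_0\cap\mathcal C_1$, $\ Q_j(x)=\operatorname{dist}(x,\mathcal C_j)$ and $Q=Q_0+Q_1$.

**Lemma 8.** (a) $\operatorname{dist}(x,\mathcal C)\le3Q(x)+1$ for all $x$.

(b) Let $\operatorname{dist}(x,\mathcal C)\le32$. Let $u=\sum_w\dot y_wq_w$, where $\dot y\ge0$, $\sum_w\dot y_w\le2m$, and $\dot y$ is supported on true nodes with $y_w(x)\le2100$. Then $\mathsf DQ_j(x;u)\le5000m/R$.

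*Proof.* (a) Let $a$ and $b$ be the projections of $x$ onto $\mathcal C_0$ and $\mathcal C_1$. Let $U=\{w\in I_1:y_w(a)>1\}$, so $|U|<D$ by (7). For $w\in U$ put $\beta_w=y_w(a)-1$, which is at most $\langle q_w,a-b\rangle$. Set $a'=a-\sum_{w\in U}\beta_wq_w$. By Lemma 3,
$$\|a-a'\|\le2\|a-b\|\le2Q(x),\qquad\|a'\|^2\le\|a\|^2-2\|\beta\|^2+2\|\beta\|^2\le R^2 .$$
Each linear constraint of $\mathcal C$ holds at $a'$ up to an error $\xi=\mu DR$. So $a'/(1+\xi)\in\mathcal C$, and this point is within $\xi R\le1$ of $a'$.

(b) Let $a$ be the projection of $x$ onto $\mathcal C_j$. Then $\langle a,u\rangle\le2m\cdot2132$. Put $\zeta=5000m/R^2$ and $a_t=(1-\zeta t)a+tu$.

For small $t>0$ we have $\|a_t\|\le R$. This is clear if $\|a\|<R$, and otherwise it follows from $\langle a,u\rangle<\zeta R^2$.

The linear constraints also hold at $a_t$. Indeed, $\langle q_w,u\rangle\ge-2m\mu$ for all $w$, $\ \langle q_w,u\rangle\le2m\mu$ for wrong $w$, and $2m\mu\le\zeta$. Hence
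$$Q_j(x+tu)\le\|x+tu-a_t\|\le Q_j(x)+\zeta Rt.\qquad∎$$

#### The hard losses

For $1\le s<n$, let $z_s=\max_{|w|=sm}y_w$. The map $x\mapsto z$ is $\sqrt2$-Lipschitz. To see this, note that each $|z_s(x)-z_s(x')|$ is at most $|\langle q_w,x-x'\rangle|$ for some $w$ of depth $sm$, and apply Lemma 3.

Let $\theta$ be uniform on $[50,60]$. Let $s(\theta)$ be the largest $s$ with $z_s>\theta$, or $0$ if there is none. Define
$$g_j=\mathbb E_\theta\Psi_{j,s(\theta)},\qquad g_*=-C_*\nu\sum_{s=1}^{n-1}\min\{(z_s-40)_+,2060\},$$
where $C_*$ is a large absolute constant.

Changing one $z_s$ by $t$ changes $s(\theta)$ with probability at most $|t|/10$. Also $|\Psi_{j,s}-\Psi_{j,s'}|=\mathcal O(\nu)$ by Lemma 6(a). Together with Lemma 6(b), this shows that $g_0,g_1,g_*$, as functions of $x$, have a common Lipschitz bound
$$L=C\big(\log^2m+\sqrt{n/m}\big)=\mathcal O(\sqrt m).$$
As functions of $y$ they are $\mathcal O(m^2)$-Lipschitz for $\|\cdot\|_\infty$. Put
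$$h_j=g_j+6(3L+1)Q_j,\qquad h=g_*+h_0+h_1 .$$
Each $h_j$ is $\mathcal O(L)$-Lipschitz and depends only on the pointers of side $j$. The function $g_*$ depends on no pointers. Since $Q(0)=0$, Lemma 6(a) and the bound on $|\Gamma_{j,s}|$ give
$$h(0)-\inf h=\mathcal O(n\nu).\tag{8}$$

**Lemma 9.** Suppose $\|x^0\|>2R$ or $y_{p_\ell}(x^0)<45$. Then there is $u\ne0$ such that $\mathsf Dh(x;u)\le-\frac\nu4\|u\|$ whenever $\|x-x^0\|\le2$.

*Proof.* Let $r=\operatorname{dist}(x^0,\mathcal C)$.

*Far from $\mathcal C$.* Suppose $r\ge30$. Let $u$ be the unit vector from $x^0$ toward its projection onto $\mathcal C$. Since $Q$ is $2$-Lipschitz, $Q(x+ru)\le4$. By Lemma 8(a), $Q(x)\ge(r-3)/3$. Convexity gives
$$\mathsf DQ(x;u)\le(5-r/3)/r\le-1/6 .$$
Hence $\mathsf Dh(x;u)\le3L-(3L+1)=-1$.

Now suppose $r<30$. Every $x$ within distance $2$ of $x^0$ is within $32$ of $\mathcal C$. So $\|x\|\le2R$, and $y(x)$ is tame by (7). Write $y^0=y(x^0)$. Let $s$ be the largest index in $\{1,\dots,n\}$ with $y^0_{p_{sm}}\ge45$, or $0$ if there is none. By hypothesis $s<n$.

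In each remaining case we take $u=\sum_w\dot y_wq_w$ as in Lemma 8(b). The confinement terms then contribute at most $\mathcal O(Lm/R)=o(\nu)$ to the derivative. The actual velocity of $y(x)$ differs from $\dot y$ by at most $2m\mu$ in $\|\cdot\|_\infty$, which contributes $\mathcal O(m^3\mu)=o(\nu)$. It therefore suffices to differentiate $g_*+g_0+g_1$ along $\dot y$.

*Finishing a stage.* Suppose $s\ge1$ and $y^0_{p_{sm}}\le2090$. Let $\dot y$ be the indicator of $p_{sm}$, so $\|u\|=1$. Throughout the ball, $z_s=y_{p_{sm}}\in[43,2092]$. So $g_*$ has derivative $-C_*\nu$. The other contributions are as follows.

- For every stage $s'$, the sum $\Phi_{0,s'}+\Phi_{1,s'}$ does not increase, by Lemma 6(c).
- The node $p_{sm}$ enters no $P_c$, so $\Gamma_{j,s'}$ can increase only through $\chi$. The rate is at most $2m\gamma\le\nu$.
- The change of $s(\theta)$ contributes $\mathcal O(\nu)$, with a constant independent of $C_*$.

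For $C_*$ large enough, $\mathsf Dh(x;u)\le-\nu$.

*Crossing a stage.* Otherwise $s=0$ or $y^0_{p_{sm}}>2090$. Throughout the ball, $z_{s'}\le47$ for all $s'>s$, and $z_s>2088$ if $s\ge1$. So $s(\theta)=s$ for every $\theta$, also after a small change of $y$.

Put $\dot y=1/\nu$ at $p_{(s+1)m}$. Put $\dot y_w=1$ at true nodes with $sm<|w|<(s+1)m$ and $y^0_w\le2050$. Put $\dot y=0$ elsewhere.

Lemma 7 applies at every point of the ball, and $g_*$ does not increase along $\dot y$. Thus $\mathsf Dh(x;u)\le-\frac34+o(\nu)\le-\frac12$. By Lemma 3, $\|u\|\le2\sqrt m$. ∎

*Proof of Theorem 2.* Convolve $g_*,h_0,h_1$ with one fixed smooth probability density supported in the ball of radius $\min\{1/2,\nu/L\}$, and keep their names. This preserves the Lipschitz bounds, the dependence on pointers, and (8).

Each new gradient is an average of old gradients, which exist almost everywhere. So the directional bound in Lemma 9 holds for all new gradients within distance $1$ of $x^0$, and for their convex hull. With $\|\cdot\|_1$ denoting the stationarity measure at radius $1$, we obtain
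$$\|\nabla h(x^0)\|_1<\nu/4\quad\Longrightarrow\quad\|x^0\|\le2R\ \text{ and }\ y_{p_\ell}(x^0)\ge45.\tag{9}$$

For a small absolute constant $c_0$, choose
$$m=\Big\lfloor\frac{c_0\sigma_g^2}{\epsilon^2\log^4(\sigma_g/\epsilon)}\Big\rfloor,\qquad n=\Big\lfloor\frac{c_0F}{\delta\epsilon}\Big\rfloor,\qquad W=m^{14}NB .$$
The hypotheses ensure that $m$ is large, that $1\le n\le c_0\sigma_g^2/\epsilon^2\le m^2$, and that $d\ge m^{44}\log W$.

Split the clients into two sides of sizes $N_0=\lfloor N/2\rfloor$ and $N_1=\lceil N/2\rceil$. Give each client on side $j$ the loss
$$f_i(x)=8\epsilon\delta\sqrt m\,\Big(g_*+\frac N{N_j}h_j\Big)(x/\delta).$$
Then $f(x)=8\epsilon\delta\sqrt m\,h(x/\delta)$. Since $N/N_j\le3$, each $f_i$ has Lipschitz constant
$$\mathcal O\big(\epsilon\sqrt m\log^2m+\epsilon\sqrt n\big)\le\sigma_g/2 .$$
By (8), $f(0)-\inf f=\mathcal O(n\delta\epsilon)\le F$.

Draw the pointers uniformly, and run any $B$-bit protocol with $T<nm$ rounds. The two sides can simulate it with $NB$ bits per round, because the server's messages are functions of the transcript and the shared randomness.

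If $\|\hat x/\delta\|\le2R$, list the leaves $w$ with $y_w(\hat x/\delta)\ge45$. Otherwise use the empty list. By (7), the list has fewer than $D$ entries. By (9), it contains $p_\ell$ whenever $\|\nabla f(\hat x)\|_\delta<2\epsilon$. Since $\ell\le m^3$, Lemma 5 gives
$$\mathbb P\big(\|\nabla f(\hat x)\|_\delta<2\epsilon\big)\le\sqrt{\frac{m^9(NB+\log W)}{W}}+\frac DW\le\frac14 .$$
Some fixed choice of pointers satisfies the same bound. Finally,
$$nm=\Omega\Big(\frac{F\sigma_g^2}{\delta\epsilon^3\log^4(\sigma_g/\epsilon)}\Big),$$
which proves the theorem. ∎
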